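# Confidence intervals for the uniform error of kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function of Hölder smoothness $s$ is observed in Gaussian white noise and is recovered by a kernel estimator at the minimax rate $\nu_N=(\log N/N)^{s/(2s+1)}$. We ask how well the realized uniform error can be estimated from the same data. When the constant in the bandwidth is not too large, the answer changes at $s=2/5$. For $s>2/5$ the minimax accuracy is $\nu_N/\log N$, and the distribution of the error, bias included, can be estimated uniformly over the class. This gives asymptotically exact confidence bands of minimax width. For $s\le 2/5$ the distribution cannot be estimated, and for $s<2/5$ the minimax accuracy is $\nu_N\log\log N/\log N$. The critical value comes from the approximate degree of the Boolean function OR.

**Key-words:** Loss estimation, uniform norm, confidence bands, kernel estimators, approximate degree

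## 1 Introduction

Let a 1-periodic function $f$ be observed in white noise,
$$dY(x)=f(x)\,dx+N^{-1/2}dW(x),\qquad x\in\mathbb R/\mathbb Z. \tag{1}$$
Suppose that $f$ lies in the Hölder class $H(s,L)$. In the uniform norm the minimax rate of estimation is
$$\nu_N=(\log N/N)^{s/(2s+1)}.$$
This rate describes the worst case. The error $m_N=\|\tilde f_N-f\|_\infty$ which an estimator $\tilde f_N$ has actually made is unobservable, and one would like to estimate it. The difficulty of this task is measured by
$$\Delta_N(\tilde f_N)=\inf_{\hat m_N}\ \sup_{f\in H(s,L)}\big[E_f(\hat m_N-m_N)^2\big]^{1/2}.$$

Juditsky and Lepski [14] studied this criterion for the $L_2$-error in the regression version of (1). On Sobolev classes with $s\ge1/4$ they obtained the accuracy $N^{-2s/(4s+1)}$. They set the uniform norm aside because of Low's negative result [17]. Indeed, a narrow bump of height $c\nu_N$ cannot be detected.

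This obstruction applies to estimators which are so accurate at some function that a hidden bump would dominate their error. It does not apply to an ordinary kernel estimator whose noise has peaks higher than any hidden bump. Yet the bias of such an estimator is unknown and can itself be of order $\nu_N$. This suggests two questions.

1. How accurately can the uniform error of a rate-optimal kernel estimator be estimated?
2. Can the distribution of this error be estimated consistently over the whole class?

Let $\hat f_N$ have a smooth kernel and the bandwidth $\kappa(\log N/N)^{1/(2s+1)}$, where $\kappa\le\kappa_0$ is fixed. We prove the following.

| smoothness | order of $\Delta_N(\hat f_N)$ | distribution of $m_N$ |
|---|---|---|
| $s>2/5$ | $\nu_N/\log N$ | can be estimated |
| $s=2/5$ | larger than $\nu_N/\log N$ | cannot be estimated |
| $s<2/5$ | $\nu_N\log\log N/\log N$ | cannot be estimated |

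Some upper bound on $\kappa$ is necessary. We also show that, for every $s>0$, the infimum of $\Delta_N$ over *all* estimators is of order $\nu_N/\log N$, and that a rate-optimal estimator attains this order. It is smaller than $N^{-s/(2s+1)}$, the rate for estimating a single value of $f$.

The law of the maximal deviation of a kernel estimator from its *mean* goes back to Bickel and Rosenblatt [4]. The confidence bands of [12], [6] and [9], which also address adaptation, treat the bias in one of two ways. Either it is made negligible by undersmoothing, which costs a factor tending to infinity in the width, or a bound for it is added to the width, which makes the band conservative. Section 3 of [9] compares the two approaches. Here the bias may be of the same order as the noise, and we estimate its effect on the law of the error. Minimax estimation of losses has also been studied in sparse regression, for $\ell_q$-losses with $1\le q\le2$ [7]. We know of no earlier minimax result on estimating the uniform loss with accuracy $o(\nu_N)$.

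Several of our tools are borrowed. Polynomial approximation, moment matching and the removal of bias by imaginary noise come from the estimation of nonsmooth functionals [16], [8]. The extrapolation in Section 2.3 is in the spirit of [11]. Nisan and Szegedy [18] showed that OR of $n$ bits has approximate degree of order $\sqrt n$, and we use the dual form of this fact (cf. [5]). The recursion in Section 6.5 resembles recursive quantum search [1].

Section 2 describes the estimator and a device for estimating functionals of its bias. Lower bounds are stated in Section 3. Section 4 gives the confidence interval for $s>2/5$, and Section 5 gives a simpler procedure valid for all $s$. The proofs are in Section 6.

## 2 Kernel estimators

### 2.1 Hölder classes and the estimator

Let $l=\lceil s\rceil-1$. The class $H(s,L)$ consists of the 1-periodic functions with $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{s-l}$. The parameters $s$ and $L$ are known.

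Fix $K\in C^\infty$ supported in $[-1/2,1/2]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le l$. For fixed $\kappa>0$ put
$$T=\big\lceil\kappa^{-1}(N/\log N)^{1/(2s+1)}\big\rceil,\qquad \hat f_N(x)=\int TK(T(x-y))\,dY(y),$$
$$\sigma=\|K\|_2\sqrt{T/N},\qquad\lambda=\sqrt{2\log T}.$$
Then $\sigma\lambda\asymp\nu_N$ and $\sigma/\lambda\asymp\nu_N/\log N$, and $\hat f_N$ attains the rate $\nu_N$. From now on $m_N=\|\hat f_N-f\|_\infty$.

### 2.2 Change of scale

Put $g(x)=f(x/T)/\sigma$ on $\mathbb T=\mathbb R/T\mathbb Z$. The Hölder constant of $g$ is at most $LT^{-s}/\sigma\sim c(s,K)L\kappa^{s+1/2}\lambda$. The observations become
$$d\mathcal Y=g\,dx+\|K\|_2^{-1}d\mathcal W,$$
where $d\mathcal W$ is a standard white noise on $\mathbb T$. The normalized error is
$$M=m_N/\sigma=\sup_{\mathbb T}|Z+b|,\qquad b=K*g-g,\qquad Z=\|K\|_2^{-1}K*d\mathcal W.$$
The process $Z$ is smooth, stationary and Gaussian. Its covariance $r$ satisfies $r(0)=1$, $|r(v)|<1$ for $v\ne0$, and $r(v)=0$ for $|v|\ge1$. We write $\omega^2=-r''(0)>0$.

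Fix $0<\gamma<\min(s,1/2)$, with $\gamma>2/5$ if $s>2/5$. For a complex function $a$ on $[-1,1]$, let $[a]$ be its $\gamma$-Hölder seminorm and let $\|a\|=\sup|a|+[a]$. A subscript denotes a shift: $b_x=b(x+\cdot)$.

### 2.3 Extrapolated estimates

Let $K_j=2^jK(2^j\,\cdot)$ and define the damped bias
$$b^z=\sum_{j\ge0}z^{j+1}(K_j-K_{j+1})*g,\qquad\text{so that } b^1=b.$$
The kernel $K_j-K_{j+1}$ and its derivative annihilate polynomials of degree $l$. Hence $(K_j-K_{j+1})*g$ is bounded by $CL\kappa^{s+1/2}\lambda2^{-js}$, and its derivative is bounded by $2^j$ times this quantity. With $R=2^{(s-\gamma)/2}$, the series therefore converges in the norm $\|\cdot\|$ for $|z|<R^2$, and
$$\sup_x\sup_{|z|\le R}\|b^z_x\|\le C(s,\gamma,K)\,L\kappa^{s+1/2}\lambda. \tag{2}$$

For $0\le z\le1/8$ the kernel $Q_z=\sum_jz^{j+1}(K_j-K_{j+1})$ is $C^1$, and $\|Q_z\|_2+\|Q_z'\|_2\le Cz$. We observe
$$\hat b^z=Q_z*d\mathcal Y=b^z+\xi^z,$$
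where $\xi^z$ is a centered stationary Gaussian process. Since $\gamma<1/2$, we have $\|a\|^2\le C\int_{-1}^1(|a|^2+|a'|^2)$. By Jensen's inequality we can thus fix a positive $z_*\le\min(1/8,(R-1)/2)$ such that
$$E\exp(72\|\xi^z_0\|^2)\le2,\qquad0\le z\le z_*. \tag{3}$$
Put
$$\theta=\frac{\log(R-z_*)}{8\log(2e/z_*)},\qquad\beta=\min\Big(\frac1{100},\frac\theta{14}\Big),\qquad I=[(1-2\beta)\lambda,(1+2\beta)\lambda].$$

**Assumption 1.** $\kappa\le\kappa_0$, where the constant $\kappa_0>0$ is chosen so that the right side of (2) is at most $\beta\lambda$.

Let $q=\lfloor\log T/(8\log(2e/z_*))\rfloor$. Define nodes and Lagrange weights by
$$z_j=jz_*/q,\qquad c_j=\prod_{k\ne j}\frac{1-z_k}{z_j-z_k},\qquad0\le j\le q.$$
We call a functional $G(a)$ *admissible* if it is an entire function of finitely many values of $a$, is real for real $a$, and satisfies
$$|G(a)|\le T^{-1+8\beta}\exp(2\lambda\|a\|+\|a\|^2). \tag{4}$$
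Let $\pi$ be either Lebesgue measure on $\mathbb T$ or counting measure on its integer points. Set
$$\hat S_\pi(G)=\sum_{j=0}^qc_j\int\tilde E\,G\big(\hat b^{z_j}_x+\mathrm i\,\tilde\xi^{z_j}_0\big)\,\pi(dx), \tag{5}$$
where $\tilde E$ averages over an independent copy $\tilde\xi^z$ of $\xi^z$. We omit the subscript when $\pi$ is Lebesgue measure.

**Proposition 1.** *Under Assumption 1, for every admissible $G$ and every $f\in H(s,L)$,*
$$E_f\Big(\hat S_\pi(G)-\int G(b_x)\,\pi(dx)\Big)^2\le CT^{-2\beta}.$$

## 3 Lower bounds for error estimation

The first bound holds for an arbitrary estimator $\tilde f_N$ whose values are bounded functions. No condition on its risk is needed.

**Theorem 1.** *There are $C,c_1>0$, depending only on $s$ and $L$, with the following properties.*

*(i) For all $\tilde f_N$, $\hat m_N$ and $y>0$,*
$$\sup_{f\in H(s,L)}P_f\Big(\big|\hat m_N-\|\tilde f_N-f\|_\infty\big|>\frac{y\,\nu_N}{\log N}\Big)\ge1-Cy-o(1),$$
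*where $o(1)$ does not depend on the estimators. In particular, $\Delta_N(\tilde f_N)\ge c\,\nu_N/\log N$ for large $N$.*

*(ii) If $P_0(\|\tilde f_N\|_\infty\le c_1\nu_N)\to1$, then $\Delta_N(\tilde f_N)\ge c\,\nu_N$ for large $N$.*

Part (ii) is the classical hidden bump argument, included for comparison. It covers adaptive estimators. It also covers $\hat f_N$ with large $\kappa$, because $\sigma\lambda\sim c\kappa^{-1/2}\nu_N$. So Assumption 1 cannot be dropped from the upper bounds below, although we have not optimized $\kappa_0$.

**Theorem 2.** *Let $s\le2/5$ and $\kappa>0$. For large $N$,*
$$\Delta_N(\hat f_N)\ge\frac{c\,\nu_N}{\log N}\times\begin{cases}\log\log N,&s<2/5,\\ \log\log\log N,&s=2/5.\end{cases}$$
*Moreover,*
$$\liminf_{N\to\infty}\ \inf_{\hat\Phi_N}\ \sup_{f\in H(s,L)}E_f\sup_y\big|\hat\Phi_N(y)-P_f(m_N\le y)\big|\ge\frac12 .$$

The value $1/2$ is attained by the trivial estimate $\hat\Phi_N\equiv1/2$.

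**Remark.** The number $2/5$ has the following informal explanation. The variable $M$ fluctuates on the scale $1/\lambda$, and a high peak of $Z$ stays within $1/\lambda$ of its top on a window of length about $1/\lambda$. The class allows bumps of height $1/\lambda$ and width $\lambda^{-2/s}$, so the window has room for $n\approx\lambda^{2/s-1}$ of them. One bump raises the peak as much as many do. The error therefore depends on the OR of $n$ bits, and approximating OR requires polynomials of degree $\sqrt n$. The data give access to averages of polynomials of degree up to roughly $\log N\asymp\lambda^2$. The equation $\lambda^{1/s-1/2}=\lambda^2$ gives $s=2/5$.

## 4 Kernel estimator with a confidence interval

Put $\ell=\lambda^{-1}\log^2\lambda$. For $s>2/5$ our construction rests on an entire function of moderate growth which imitates the indicator of $\{\max_{|v|\le\ell}a(v)>0\}$.

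**Proposition 2.** *Let $2/5<\gamma<1/2$ and $\delta=(5/2-1/\gamma)/8$. For large $\lambda$ there are a finite set $V\subset[-\ell,\ell]$ containing $0$ and an entire function $F$ of $(a(v))_{v\in V}$ with the following properties.*

*(i) Every point of $[-\ell,\ell]$ is within $\lambda^{-2/\gamma-\delta}$ of $V$.*

*(ii) If $a$ is real and $a^*=\max_Va$, then $0\le F(a)\le1$ and*
$$F(a)\ge1-5/\lambda\quad\text{if }a^*\ge\lambda^{-1-\delta},\qquad F(a)\le\lambda^{-1}e^{-3\lambda|a^*|}\quad\text{if }-\lambda\le a^*\le-\lambda^{-1-\delta}.$$

*(iii) If $a$ is complex and $a(0)$ is real, then $\log|F(a)|\le\lambda^{2-\delta}+\lambda^{1-\delta}[a]$.*

The function $F$ is written out in (13) below. Let $\mathcal G$ be an equispaced grid in $I$ which contains both ends and has mesh between $\lambda^{-2}/2$ and $\lambda^{-2}$.

**Algorithm 1**

1. For $t\in\mathcal G$ define
$$\tilde G_t(a)=\frac\omega{2\pi}\int_{-\beta\lambda}^{\beta\lambda}ue^{-u^2/2}\,F(ur+a-t)\,dw,\qquad\text{where }u=t-a(0)+w. \tag{6}$$
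2. Using (5), compute $\hat\Lambda(t)=\hat S(\tilde G_t)+\hat S(\tilde G_t(-\,\cdot))$.
3. For $y>0$ let $\hat t(y)$ be the first $t\in\mathcal G$ with $\hat\Lambda(t)\le y$. If there is none, take the right end of $I$.
4. Output
$$\hat m_N=\sigma\hat t(1),\qquad\tau_N(\alpha)=\sigma\hat t\big(-\log(1-\alpha)\big),\qquad\hat\Phi_N(\sigma t)=\exp\big(-\hat\Lambda(t')_+\big),$$
where $t'$ is a point of $\mathcal G$ nearest to $t$.

**Theorem 3.** *Let $s>2/5$ and let Assumption 1 hold. Then*
$$\sup_{f\in H(s,L)}\big[E_f(\hat m_N-m_N)^2\big]^{1/2}\le\frac{C\nu_N}{\log N},$$
$$\sup_{f\in H(s,L)}E_f\sup_y\big|\hat\Phi_N(y)-P_f(m_N\le y)\big|\to0.$$

**Corollary 1.** *Under the same conditions, for each $\alpha\in(0,1)$ we have $\tau_N(\alpha)\le C\nu_N$ and*
$$\sup_{f\in H(s,L)}\Big|P_f\big(\|\hat f_N-f\|_\infty\le\tau_N(\alpha)\big)-(1-\alpha)\Big|\to0.$$
*Uniformly in $f$, the radius $\tau_N(\alpha)$ differs from the true $(1-\alpha)$-quantile of $m_N$ by $o_P(\nu_N/\log N)$.*

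**Remark.** The bias is not negligible under Assumption 1. The class contains functions for which $b$ is a sinusoid of fixed period and amplitude $c\lambda$. By Lemmas 1 and 2 below, $M/\lambda\to1+c$ for these functions, whereas $M/\lambda\to1$ for $f=0$. Hence no deterministic value approximates $m_N$ with accuracy $o(\nu_N)$.

## 5 Simple estimate of the error

The next procedure works for every $s>0$ and does not use Proposition 2.

**Algorithm 2.** Run Algorithm 1 with $G^0_t(a)=e^{-(t-a(0))^2/2}$ in place of $\tilde G_t$, and output $\hat m^0_N=\sigma\hat t(1)$.

Here the integrand in (5) is explicit. With $v_z=1-\|Q_z\|_2^2/\|K\|_2^2$, it equals
$$v_z^{-1/2}\exp\{-(t-\hat b^z(x))^2/(2v_z)\}.$$

We also consider the kernel estimator with narrow teeth added:
$$\check f_N(x)=\hat f_N(x)+3\sigma\lambda\big(1-\lambda^{4/\gamma}\operatorname{dist}(Tx,\mathbb Z)\big)_+ .$$
It still attains the rate $\nu_N$. To estimate its error, take $\hat\Lambda(t)=\lambda^{-1}\hat S_\pi(G_t^0)$ with the counting measure $\pi$, and put $\check m_N=\sigma(3\lambda+\hat t(1))$.

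**Theorem 4.** *Let $s>0$ and let Assumption 1 hold. Uniformly over $H(s,L)$,*
$$\big[E_f(\hat m_N^0-m_N)^2\big]^{1/2}\le\frac{C\nu_N\log\log N}{\log N},\qquad\big[E_f(\check m_N-\|\check f_N-f\|_\infty)^2\big]^{1/2}\le\frac{C\nu_N}{\log N}.$$

**Comments.** By Theorem 2 the first bound is optimal for $s<2/5$. At $s=2/5$ a gap remains between the factors $\log\log\log N$ and $\log\log N$.

The second bound and Theorem 1 give $\inf_{\tilde f_N}\Delta_N(\tilde f_N)\asymp\nu_N/\log N$ for all $s$. The teeth tell the statistician where the maximal error can occur, so no search over a window is needed. Thus the threshold $2/5$ is a property of smooth kernel estimators, and it is the same for all kernels of Section 2.1.

## 6 Proof of Theorems

Throughout, $N$ is large and $c,C$ denote positive constants independent of $N$ and $f$. All $o(1)$ terms are uniform in $f$ and $t$.

### 6.1 Proof of Theorem 1

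We use Nazarov's inequality [10, Theorem 1]. If $(X_j)_{j\le p}$ is a centered Gaussian vector with variances at least $v^2$, then for all real $y_j$ and all $\epsilon>0$,
$$P\big(0<\max_j(X_j-y_j)\le\epsilon\big)\le\epsilon\,(\sqrt{2\log p}+2)/v.$$

(i) Let $k=\lfloor c_0(N/\log N)^{1/(2s+1)}\rfloor$. Take a smooth $\phi\ge0$ supported in $[-1,1]$ with $\sum_i\phi(\cdot-i)=1$, and put $\phi_i(x)=\phi(kx-i)$ on the circle. Consider the prior $f=\sum_{i=1}^k\vartheta_i\phi_i$ with independent $\vartheta_i\sim\mathcal N(0,k/N)$. The Hölder constant of $f$ is at most $Ck^s\max|\vartheta_i|$. For small $c_0$, therefore, $f\in H(s,L)$ with probability $1-o(1)$.

By Jensen's inequality, $\|\sum\vartheta_i\phi_i\|_2^2\le k^{-1}\sum\vartheta_i^2$. So the posterior law of $\vartheta$ is Gaussian with precision matrix at most $(2N/k)\,\mathrm{Id}$. We may thus write $\vartheta=\vartheta'+\sigma_0\zeta$, where $\sigma_0^2=k/(2N)$ and $\zeta$ is a standard Gaussian vector independent of $(Y,\vartheta')$.

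Condition on $(Y,\vartheta')$. Then $\hat m_N$ is fixed and the error equals $\sigma_0\|u+X\|_\infty$, where $u$ is a fixed function and $X=\sum\zeta_i\phi_i$. Split the circle into $k^2$ equal arcs $U_j$ and choose $x_j\in U_j$. The oscillation of $X$ on an arc is at most $C\max|\zeta_i|/k$. So, with probability $1-o(1)$, the norm $\|u+X\|_\infty$ is within $k^{-1/2}$ of
$$\max_{j,\pm}\Big(\sup_{U_j}(\pm u)\pm X(x_j)\Big).$$
Since $\operatorname{Var}X(x)\ge1/2$, Nazarov's inequality shows that this maximum falls in a given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log k}$. As $\sigma_0/\sqrt{\log k}\asymp\nu_N/\log N$, part (i) follows.

(ii) The functions $f_i=4c_1\nu_N\phi_{2i}$, $1\le i<k/2$, are orthogonal. For small $c_1$ they belong to $H(s,L)$ and satisfy $N\|f_i\|_2^2\le\frac12\log k$. The $\chi^2$-divergence of the uniform mixture of the $P_{f_i}$ from $P_0$ is then $O(k^{-1/2})$. With probability tending to one, the error is at most $c_1\nu_N$ under $P_0$ and at least $3c_1\nu_N$ under the mixture. The two cases cannot be distinguished. ∎

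### 6.2 Distribution of the error

In this subsection $\kappa$ is arbitrary and $b$ is any real function with $\sup_x\|b_x\|\le\beta\lambda$. For $t$ within distance 1 of $I$ put
$$u_t(a)=\min_{|v|\le\ell}\frac{t-a(v)}{r(v)},\qquad G_t(a)=\frac\omega{2\pi}e^{-u_t(a)^2/2},$$
$$\Lambda(t)=\sum_\pm\int_{\mathbb T}G_t(\pm b_x)\,dx,\qquad\Lambda_0(t)=\sum_\pm\int_{\mathbb T}e^{-(t\mp b(x))^2/2}dx.$$
Thus $u_t(b_x)$ is the height which a peak of shape $r$, located at $x$, must have in order to carry $b$ above the level $t$.

**Lemma 1.** *(a) For $y\ge0$, with $t$ and $t+y$ in the above range, $e^{-2\lambda y}\le\Lambda(t+y)/\Lambda(t)\le e^{-\lambda y/2}$.*

*(b) $\Lambda\ge T^\beta$ at the left end of $I$, and $\Lambda\le T^{-\beta}$ at the right end.*

*(c) $c\Lambda_0\le\Lambda\le\lambda^C\Lambda_0$. Moreover, (a) and (b) hold for $\Lambda_0$.*

**Proof:** For $a=\pm b_x$ we have $0.9\lambda\le u_t\le1.1\lambda$ and $y\le u_{t+y}-u_t\le1.1y$. This gives (a). Next,
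$$t-\max_{|v|\le\ell}a(v)\le u_t(a)\le t-a(0).$$
Hence $u_t\le(1-\beta)\lambda$ at the left end of $I$ and $u_t\ge(1+\beta)\lambda$ at the right end, which gives (b). The same arguments apply to $\Lambda_0$.

The last display also gives $\Lambda\ge c\Lambda_0$. Finally, $e^{-(t\mp b)^2/2}$ varies by a bounded factor on intervals of length $\lambda^{-2/\gamma}$. Its maximum over $[x-\ell,x+\ell]$ is therefore at most $C\lambda^{2/\gamma}$ times its integral over $[x-1,x+1]$. Integration in $x$ completes (c). ∎

Let $t_b\in I$ be the solution of $\Lambda(t_b)=1$. The next lemma adapts the classical Poisson approximation of high maxima [15] to a large and rough trend.

**Lemma 2.** *Uniformly in $b$,*
$$\sup_{t\in I}\big|P(M\le t)-e^{-\Lambda(t)}\big|\to0,\qquad E(M-t_b)^2\le C\lambda^{-2}.$$

**Proof:** *Peaks.* The residual $Z_x^\circ(v)=Z(x+v)-Z(x)r(v)$ is independent of $Z(x)$. Let $|\cdot|_j$ denote the norm of $C^2[-j,j]$. Since the residual is a smooth centered Gaussian process,
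$$P(|Z_x^\circ|_4>y)\le Ce^{-cy^2}. \tag{7}$$
The same bound holds conditionally on $Z'(x)=0$.

Call $x$ a *peak* if $Z'(x)=0$, $|Z(x)|\ge\lambda/2$ and $|Z_x^\circ|_3\le\log^2\lambda$. Distinct peaks are more than 3 apart. To see this, fix $v_0\in(0,1)$ with $r''\le-\omega^2/2$ on $[-v_0,v_0]$, and let $x$ be the peak with the larger value of $|Z|$. For $|v|\le v_0$ we have $Z''(x+v)\ne0$, so there is no second critical point there. For $v_0\le|v|\le3$ we have $|Z(x+v)|<|Z(x)|$, because $\sup_{|v|\ge v_0}|r(v)|<1$.

*Counting peaks.* Let $n(t)$ be the number of peaks with $\pm Z(x)>u_t(\pm b_x)$ for one of the two signs. The Rice formula with weights [3, Theorem 6.4] reads
$$E\sum_{x:\,Z'(x)=0}h(x,Z)=\frac1{\omega\sqrt{2\pi}}\int E\big[\,|Z''(x)|\,h(x,Z)\ \big|\ Z'(x)=0\big]\,dx.$$
It extends from continuous to nonnegative measurable $h$ by a monotone class argument. At a peak, $|Z''(x)|=(1+o(1))\,\omega^2|Z(x)|$. Together with (7) this gives
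$$En(t)=(1+o(1))\sum_\pm\int\frac{\omega}{2\pi}\int_{u_t(\pm b_x)}^\infty ue^{-u^2/2}\,du\,dx=(1+o(1))\Lambda(t).$$

Write $n(t)=\sum_in_i$, where $n_i\in\{0,1\}$ is the contribution of $[i,i+1)$. The variable $n_i$ is independent of $(n_j)_{|j-i|>8}$, with distances taken on the circle. The Chen–Stein bound [2, Theorem 1] therefore gives
$$\big|P(n(t)=0)-e^{-En(t)}\big|\le\sum_{|i-j|\le8}En_i\,En_j+\sum_{0<|i-j|\le8}En_in_j.$$
If $n_i=1$, then $\sup_{[i,i+1]}|Z|\ge0.9\lambda$. By Rice's formula for upcrossings this event has probability at most $CT^{-0.81}$. These events are independent for $|i-j|\ge2$, and $n_in_{i+1}=0$. So the right side is $O(T^{-1/2})$.

*Comparison with $M$.* Let $\eta=\lambda^{-3/2}$. At a peak, $Z_x^\circ$ and its derivative vanish at zero, so
$$|Z(x+v)-Z(x)r(v)|\le\ell^2\log^2\lambda\le\eta,\qquad|v|\le\ell. \tag{8}$$
Hence $n(t+\eta)\ge1$ implies $M>t$.

Conversely, suppose that $M>t$. Take an equispaced grid in $\mathbb T$ with mesh of order $\lambda^{-4/\gamma}$. Outside an event of probability $O(T^{-1})$ we have $\sup|Z'|\le\lambda^2$, and then some grid point $y$ satisfies $|Z(y)+b(y)|>t-\eta$. The expected number of such grid points is at most $\lambda^C\Lambda_0(t)$, as in the proof of Lemma 1(c). By independence and (7), the probability that one of them has $|Z_y^\circ|_4>\log\lambda$ is $o(1)\Lambda(t)$.

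Exclude these events, and suppose for definiteness that $Z(y)+b(y)>t-\eta$. Then $Z(y)\ge0.9\lambda$, $|Z'(y)|\le\log\lambda$, and $Z''\le-\omega^2Z(y)/4$ on $[y-v_0,y+v_0]$. So $Z$ has a local maximum $x$ with
$$|x-y|\le C\log\lambda/Z(y)\le\ell,\qquad0\le Z(x)-Z(y)\le1.$$
The identity
$$Z_x^\circ(v)=Z(y)\big[r(v+x-y)-r(v)\big]+\big[Z(y)-Z(x)\big]r(v)+Z_y^\circ(v+x-y)$$
gives $|Z_x^\circ|_3\le C\log\lambda$, so $x$ is a peak. By (8), $Z(x)r(y-x)+b(y)>t-2\eta$. Thus $n(t-2\eta)\ge1$.

*Conclusion.* By Lemma 1(a), shifting $t$ by $O(\eta)$ changes $\Lambda$ by a factor $1+o(1)$. So for some $\epsilon=o(1)$ and all $t\in I$,
$$e^{-(1+\epsilon)\Lambda(t)}-\epsilon\Lambda(t)-CT^{-1/2}\le P(M\le t)\le e^{-(1-\epsilon)\Lambda(t)}+CT^{-1/2}. \tag{9}$$
The first assertion follows: use both bounds where $\Lambda\le\epsilon^{-1/2}$, and the upper bound elsewhere.

By (9) and Lemma 1,
$$P(M\in I,\ |M-t_b|>y)\le Ce^{-\lambda y/2}+CT^{-1/2},\qquad P(M\notin I)\le CT^{-\beta}.$$
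Integrate the first bound against $2y\,dy$ over $[0,\lambda]$. On $\{M\notin I\}$ use the Cauchy–Schwarz inequality and $EM^4\le C\lambda^4$. This proves the second assertion. ∎

### 6.3 Proof of Theorem 2

The following lemma is the dual form of the lower bound in [18]. We include its short proof.

**Lemma 3.** *Let $0<\eta<1$ and $d\le\sqrt{\eta n}/2$. There are probability measures $\mu_0,\mu_1$ on $\{0,1\}^n$ which agree on all polynomials of degree at most $d$ and satisfy $\mu_0(x\ne0)\le\eta/2$ and $\mu_1(x\ne0)=1$.*

**Proof:** Let $Q$ be a polynomial of degree at most $d$ in one variable. Markov's inequality gives $\max_{[0,n]}|Q'|\le(2d^2/n)\max_{[0,n]}|Q|$. Every point of $[0,n]$ is within 1 of $\{1,\dots,n\}$, so
$$|Q(0)|\le(1-\eta/2)^{-1}\max_{1\le i\le n}|Q(i)|\le(1+\eta)\max_{1\le i\le n}|Q(i)|.$$
By the Hahn–Banach theorem there is a signed measure $\varsigma$ on $\{1,\dots,n\}$, of total variation at most $1+\eta$, with $\int Q\,d\varsigma=Q(0)$ for all such $Q$. Its total mass is 1, so $\|\varsigma^-\|\le\eta/2$. The probability measures $(\delta_0+\varsigma^-)/\|\varsigma^+\|$ and $\varsigma^+/\|\varsigma^+\|$ have the same first $d$ moments.

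To obtain $\mu_0$ and $\mu_1$, draw the number of ones from these two laws and place the ones uniformly at random. Given this number, the mean of a monomial of degree at most $d$ is a polynomial of degree at most $d$ in the number. ∎

*The priors.* Put $A=c_2\log\lambda$ with a small $c_2>0$ if $s<2/5$, and $A=\log\log\lambda$ if $s=2/5$. Let
$$p=\lceil\lambda\rceil,\qquad n=\lfloor c_0A^{-1/s}\lambda^{2/s-1}\rfloor,\qquad\eta=e^{-A},\qquad d=\lfloor\sqrt{\eta n}/2\rfloor.$$
In both cases
$$d\ge c\,e^{-A/2}A^{-1/(2s)}\lambda^{1/s-1/2}\ge\lambda^2/\log\lambda. \tag{10}$$
This is the only place where $s\le2/5$ is used.

Divide $\mathbb T$ into $Tp$ windows of length $1/p$, and divide each window into $n$ equal cells. Take a smooth $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $\max\phi=-\min\phi=1$. On a cell with left end $x_0$, let $g$ be either zero or the bump $(A/\lambda)\phi(np(x-x_0))$. Under prior $i\in\{0,1\}$, the pattern of bumps is drawn from $\mu_i$, independently in each window.

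The Hölder constant of $g$ is at most $C(A/\lambda)(np)^s\le Cc_0^s\lambda$. For small $c_0$, both priors are therefore supported in $H(s,L)$.

*The priors cannot be distinguished.* On one window, let $\mathcal L_g$ be the likelihood ratio with respect to $g=0$. Then $E_0\mathcal L_g\mathcal L_{\tilde g}=e^{\langle g,\tilde g\rangle}$, where $\langle g,\tilde g\rangle=\|K\|_2^2\int g\tilde g$, the integral being over the window. We have $|\langle g,\tilde g\rangle|\le CA^2\lambda^{-3}\le\lambda^{-2}$. With $\mu=\mu_1-\mu_0$, the terms of degree at most $d$ in the exponential series vanish, and
$$E_0\Big(\int\mathcal L_g\,\mu(dg)\Big)^2=\sum_{j>d}\frac1{j!}\iint\langle g,\tilde g\rangle^j\mu(dg)\,\mu(d\tilde g)\le4\lambda^{-2d}.$$
The total variation distance between the two laws of the data is thus at most $Tp\lambda^{-d}$. It tends to zero by (10), since $T=e^{\lambda^2/2}$.

*The errors are different.* Since $\gamma<s$, we have $\|b_x\|\le C(A/\lambda)(np)^\gamma=o(\lambda)$. So Section 6.2 applies. The bumps have mean zero, which gives $|b+g|=|K*g|\le CA/(\lambda np)=o(1/\lambda)$. Therefore
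$$T\,G_\lambda(\pm b_x)\asymp\max_{|v|\le\ell}\exp\Big\{\mp\lambda g(x+v)-\frac{\lambda^2}2\big(r(v)^{-2}-1\big)\Big\},$$
where $r(v)^{-2}-1\asymp v^2$. If $x$ lies in an occupied window, the right side is at least $ce^A$. For every $x$ it is at most
$$1+e^A\sum_{U\text{ occupied}}e^{-c\lambda^2\operatorname{dist}(x,U)^2}.$$
If $w$ denotes the fraction of occupied windows, integration gives
$$c\,we^A\le\Lambda(\lambda)\le C(1+we^A).$$

Under prior 1 we have $w=1$, so $t_b\ge\lambda+(A-C)/(2\lambda)$ by Lemma 1(a). Under prior 0, Chebyshev's inequality gives $w\le e^{-A}$ with probability tending to one, and then $t_b\le\lambda+C/\lambda$. By Lemma 2, with probability tending to one,
$$M\le\lambda+\frac A{6\lambda}\ \text{ under prior 0},\qquad M\ge\lambda+\frac A{3\lambda}\ \text{ under prior 1}.$$
The laws of the data are asymptotically the same. Hence, under one of the priors, $|\hat m_N-m_N|\ge\sigma A/(12\lambda)$ with probability at least $1/2-o(1)$. This gives the bound on $\Delta_N$.

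At $y=\sigma(\lambda+A/(4\lambda))$, the value $P_f(m_N\le y)$ tends in probability to 1 under prior 0 and to 0 under prior 1. This gives the second assertion. ∎

### 6.4 Proof of Proposition 1

Let $\Psi(z)=\int G(b_x^z)\,\pi(dx)$, and let $\hat\Psi(z_j)$ be the $j$-th integral in (5).

*Variance.* Fix $z\in[0,z_*]$ and put $X=\|\xi^z_x\|+\|\tilde\xi^z_0\|$. By (4), Assumption 1 and the inequality $4\lambda X\le\lambda^2/8+32X^2$,
$$\big|G(b^z_x+\xi^z_x+\mathrm i\tilde\xi^z_0)\big|^2\le T^{-2+24\beta+8\beta^2+1/4}e^{36X^2}\le T^{-3/2}e^{36X^2}.$$
By (3), the mean of the right side is at most $4T^{-3/2}$. The integrands in (5) at points more than 3 apart are independent. Hence $\operatorname{Var}\hat\Psi(z_j)\le CT^{-1/2}$. Moreover,
$$\sum_j|c_j|\le\sum_j\frac{(q/z_*)^q}{j!\,(q-j)!}\le(2e/z_*)^q\le T^{1/8}.$$
So the standard deviation of $\hat S_\pi(G)$ is $O(T^{-1/8})$.

*Bias.* The law of $\xi_x^z+\mathrm i\tilde\xi_0^z$ is invariant under multiplication by complex numbers of modulus one. By the mean value property, $E\hat\Psi(z_j)=\Psi(z_j)$.

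The function $\Psi$ is holomorphic in a neighborhood of the disc $|z|\le R$. By (4) it is bounded by $T^{13\beta}$ on this disc. Hermite's interpolation formula gives
$$\Big|\Psi(1)-\sum_jc_j\Psi(z_j)\Big|=\frac1{2\pi}\bigg|\oint_{|z|=R}\prod_{j=0}^q\frac{1-z_j}{z-z_j}\,\frac{\Psi(z)}{z-1}\,dz\bigg|\le\frac{CT^{13\beta}}{(R-z_*)^{q+1}}\le CT^{13\beta-\theta}.$$
Since $\theta\ge14\beta$, this is $O(T^{-\beta})$. ∎

### 6.5 Proof of Proposition 2

We compose approximate ORs along a tree of intervals. After each composition we smooth in the direction of constant functions. As a result, each level of the tree contributes to the growth of $F$ only through the oscillation of $a$ at its own scale. Note that $0<\delta<1/16$.

*The tree.* Take an odd integer $n\in[\lambda^\delta,3\lambda^\delta]$. Let $J$ be the least integer with $2\ell n^{-J}\le\lambda^{-2/\gamma-\delta}$. It stays bounded as $\lambda\to\infty$. Divide $[-\ell,\ell]$ into $n$ equal parts, and repeat until depth $J$. Write $v_U$ for the center of an interval $U$ of this tree, and let $V$ be the set of centers of the leaves. Since $n$ is odd, $V$ contains every $v_U$. Property (i) is clear.

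Put $d=\lceil\sqrt n\log\lambda\rceil$. By the minimality of $J$,
$$n^J\le\lambda^{2/\gamma-1+3\delta},\qquad(2d)^J\le\lambda^{1/\gamma-1/2+2\delta}. \tag{11}$$

*The polynomial.* With $\mathrm{Ch}_d$ the Chebyshev polynomial of degree $d$, put
$$\Pi(x)=1-\bigg(\frac{\mathrm{Ch}_d\big(1+(1/2-x)/n\big)}{\mathrm{Ch}_d\big(1+1/(2n)\big)}\bigg)^2.$$
The denominator is at least $\cosh(d/(2\sqrt n))\ge\sqrt\lambda/2$. Hence $\Pi(0)=0$, $0\le\Pi\le1$ on $[0,n]$, and $\Pi\ge1-4/\lambda$ on $[1/2,n]$. Markov's inequality gives $\Pi(x)\le\lambda x$ on $[0,n]$. For complex $x$, the bound $|\mathrm{Ch}_d(x)|\le(2|x|+1)^d$ gives $|\Pi(x)|\le(6+2|x|)^{2d}$.

*The smoothing kernel.* Following Ingham [13], let $\psi$ be the convolution of the uniform densities on $[-h_j,h_j]$, $j\ge1$, where $h_j=cj^{-1/(1-\delta)}$ and $\sum h_j=1/2$. Each factor of the Fourier transform $\hat\psi(y)$ with $h_j|y|\ge2$ has modulus at most $1/2$. So $|\hat\psi(y)|\le2\exp(-c|y|^{1-\delta})$ for real $y$.

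Put $\Omega=\lambda^{1+4\delta}$, and let $\chi$ be the probability density proportional to $\hat\psi(\Omega y)^2$. It is even and entire. Since $\psi$ is supported in $[-1/2,1/2]$, Plancherel's formula gives
$$\int_{\mathbb R}|\chi(y-x)|\,dy\le e^{\Omega|\operatorname{Im}x|},\qquad x\in\mathbb C.$$
Let $\zeta$ have density $\chi$. For $\lambda^{-1-\delta}\le y\le\lambda$ we have $(\Omega y)^{1-\delta}\ge\lambda^{1+3\delta/2}y\ge\lambda^{\delta/2}$. So for any fixed $A$, all large $\lambda$ and all such $y$,
$$P\big(|\zeta|\ge y/(J+1)\big)\le C\exp(-c\lambda^{1+3\delta/2}y)\le\lambda^{-A}e^{-3\lambda y}. \tag{12}$$

*The function.* Define recursively
$$F_U(a)=\begin{cases}\displaystyle\int_0^\infty\chi(y-a(v_U))\,dy,&U\text{ a leaf},\\[3mm] \displaystyle\int_{\mathbb R}\chi(y-a(v_U))\,\Pi\Big(\sum_{U'}F_{U'}\big(a-a(v_U)+y\big)\Big)dy,&\text{otherwise},\end{cases} \tag{13}$$
where $U'$ runs over the $n$ children of $U$. Let $F=F_{[-\ell,\ell]}$.

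*Proof of (ii).* For real $a$, the two lines of (13) read
$$F_U(a)=P(a(v_U)+\zeta>0),\qquad F_U(a)=E\,\Pi\Big(\sum_{U'}F_{U'}(a+\zeta)\Big).$$
By induction, $0\le F_U\le1$.

Let $y_1=\lambda^{-1-\delta}/(J+1)$. We claim that $F_U(a)\ge1-5/\lambda$ whenever $U$ is $i$ levels above the leaves and $\max_{V\cap U}a\ge(i+1)y_1$. By (12), the event $|\zeta|<y_1$ has probability at least $1-1/\lambda$. This proves the claim for $i=0$. For $i>0$, on the same event some child has $F_{U'}(a+\zeta)\ge1/2$ by induction, so that $\Pi\ge1-4/\lambda$. The claim follows, and its case $i=J$ is the lower bound in (ii).

For the upper bound, apply $\Pi(x)\le\lambda x$ at every level. With independent copies $\zeta_j$ of $\zeta$,
$$F(a)\le(\lambda n)^JP(a^*+\zeta_0+\dots+\zeta_J>0)\le(\lambda n)^J(J+1)\,P\big(\zeta\ge|a^*|/(J+1)\big).$$
Now use (12) with $A$ large.

*Proof of (iii).* We claim that for $U$ at depth $j$,
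$$\log|F_U(a)|\le\Omega\,|\operatorname{Im}a(v_U)|+B_j,$$
where
$$B_J=0,\qquad B_j=2d\big(\log(8n)+\Omega[a](2\ell n^{-j})^\gamma+B_{j+1}\big).$$
For a leaf this is the Plancherel bound. For an inner interval, the function $a-a(v_U)+y$ has the same seminorm as $a$. Its imaginary part at the center of a child is at most $[a](2\ell n^{-j})^\gamma$ in modulus. By induction and the growth bound for $\Pi$, the factor $\Pi(\cdots)$ in (13) has modulus at most $e^{B_j}$, uniformly in $y$. Integration against $|\chi(y-a(v_U))|$ proves the claim. These bounds are locally uniform in $a$, so they also show that each $F_U$ is entire.

Unrolling the recursion gives
$$B_0=\sum_{j<J}(2d)^{j+1}\big(\log(8n)+\Omega[a](2\ell n^{-j})^\gamma\big).$$
Since $2d\ge n^\gamma$, the last term of the sum is the largest. In that term $(2\ell n^{-J+1})^\gamma\le2\lambda^{-2}$. By (11) and the definition of $\delta$,
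$$B_0\le\lambda^{1/\gamma-1/2+7\delta}\big(1+[a]/\lambda\big)=\lambda^{2-\delta}+\lambda^{1-\delta}[a].$$
The center of the root is $0$, so this proves (iii). ∎

### 6.6 Proof of Theorem 3 and Corollary 1

**Lemma 4.** *For $t\in I$ the functional $\tilde G_t$ is admissible. For real $a$ with $\|a\|\le\beta\lambda$ we have $\tilde G_t(a)=(1+o(1))G_t(a)$, uniformly in $a$ and $t$.*

**Proof:** In (6), the function $ur+a-t$ takes the real value $w$ at zero, and its seminorm is at most $C(\lambda+\|a\|)$. By Proposition 2(iii), $\log|F|\le C\lambda^{2-\delta}+C\lambda^{1-\delta}\|a\|$. Since $|t+w-\lambda|\le3\beta\lambda$, we also have
$$\big|ue^{-u^2/2}\big|\le(2\lambda+\|a\|)\,T^{-1+6\beta}\exp\big(1.03\lambda\|a\|+\|a\|^2/2\big).$$
Together these give (4).

Now let $a$ be real with $\|a\|\le\beta\lambda$, and put $\bar u=\min_{v\in V}(t-a(v))/r(v)$. By Proposition 2(i), $\bar u=u_t(a)+o(1/\lambda)$. Also $\bar u=t-a(0)+o(\lambda)$, so $\bar u$ lies at distance $(1+o(1))\beta\lambda$ from both ends of the range of $u$ in (6).

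The function $u\mapsto\max_V(ur+a-t)$ vanishes at $\bar u$ and has slope in $[0.9,1]$. Put $y_0=2\lambda^{-1-\delta}$, split the integral in (6) into three parts, and apply Proposition 2(ii).

- The range $u\ge\bar u+y_0$ contributes $(1+o(1))e^{-\bar u^2/2}$.
- The range $|u-\bar u|<y_0$ contributes $O(\lambda y_0)e^{-\bar u^2/2}$.
- At $u=\bar u-y$ with $y\ge y_0$, the integrand is at most $2e^{-\bar u^2/2}e^{1.1\lambda y-2.7\lambda y}$. This range contributes $O(1/\lambda)e^{-\bar u^2/2}$.

The total is $(1+o(1))e^{-u_t(a)^2/2}$. ∎

The grid $\mathcal G$ has $O(\lambda^3)$ points. By Proposition 1, Lemma 4 and Chebyshev's inequality, outside an event of probability $O(\lambda^3T^{-\beta})$,
$$\hat\Lambda(t)=(1+o(1))\Lambda(t)+O(T^{-\beta/2})\qquad\text{for all }t\in\mathcal G. \tag{14}$$
Fix $y>0$ and $\epsilon>0$, and suppose that (14) holds. By Lemma 1(a), for large $N$ we have $\hat\Lambda>y$ at the grid points below $\Lambda^{-1}(y)-\epsilon/\lambda$, and $\hat\Lambda\le y$ at those above $\Lambda^{-1}(y)+\epsilon/\lambda$. Hence
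$$\hat t(y)=\Lambda^{-1}(y)+o(1/\lambda). \tag{15}$$
On the exceptional event, both $\hat t(y)$ and $\Lambda^{-1}(y)$ still lie in $I$. So $E(\hat t(1)-t_b)^2=o(\lambda^{-2})$, and Lemma 2 gives $E(\hat t(1)-M)^2\le C\lambda^{-2}$. Multiplication by $\sigma^2$ gives the first assertion of the theorem.

By (14) and Lemma 1(a), $\hat\Phi_N(\sigma t)=e^{-\Lambda(t)}+o(1)$ uniformly on $I$. By Lemma 2 this equals $P_f(M\le t)+o(1)$. To the left of $I$ both functions are $o(1)$, and to the right both are $1-o(1)$. As $0\le\hat\Phi_N\le1$, the second assertion follows.

For the corollary, let $t_\alpha=\Lambda^{-1}(-\log(1-\alpha))$. Lemmas 1 and 2 show that $P_f(M\le t_\alpha+o(1/\lambda))\to1-\alpha$, and that the $(1-\alpha)$-quantile of $M$ is $t_\alpha+o(1/\lambda)$. It remains to apply (15) and to note that $\tau_N(\alpha)\le2\sigma\lambda$. ∎

### 6.7 Proof of Theorem 4

The functional $G_t^0$ is admissible for $t\in I$. The argument for (15), applied to $\Lambda_0$, gives $E(\hat t(1)-\Lambda_0^{-1}(1))^2=o(\lambda^{-2})$. By Lemma 1, $|\Lambda_0^{-1}(1)-t_b|\le C\lambda^{-1}\log\lambda$. Lemma 2 now gives the first bound.

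For the second bound, put
$$M_1=\max_{1\le i\le T}\big(Z(i)+b(i)\big),\qquad\Lambda_1(t)=\lambda^{-1}\sum_{i=1}^Te^{-(t-b(i))^2/2}.$$
The variables $Z(i)$ are independent and standard Gaussian. Hence $1-C\Lambda_1(t)\le P(M_1\le t)\le e^{-c\Lambda_1(t)}$ on $I$. The function $\Lambda_1$ has properties (a) and (b) of Lemma 1. As at the end of the proof of Lemma 2, $E(M_1-\Lambda_1^{-1}(1))^2\le C\lambda^{-2}$. Proposition 1 with counting measure and the argument for (15) then give
$$E(\hat t(1)-M_1)^2\le C\lambda^{-2}.$$

Outside an event of probability $O(T^{-\beta})$ we have $M\le2\lambda$, $M_1\ge0$ and $\sup|Z'|\le\lambda^2$. In that case the maximal error of $\check f_N$ occurs on a tooth, and $Z+b$ oscillates by $O(\lambda^{-3})$ on each tooth. Thus
$$\|\check f_N-f\|_\infty/\sigma=3\lambda+M_1+O(\lambda^{-3}).$$
The exceptional event is negligible by the Cauchy–Schwarz inequality, since $EM^4\le C\lambda^4$. ∎

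## References

[1] S. Aaronson and A. Ambainis, Quantum search of spatial regions, *Theory of Computing*, 1, 47–79, 2005.

[2] R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.*, 17, 9–25, 1989.

[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[4] P. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates, *Ann. Statist.*, 1, 1071–1095, 1973.

[5] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, Bounded indistinguishability and the complexity of recovering secrets, *CRYPTO 2016*.

[6] A. Bull, Honest adaptive confidence bands and self-similar functions, *Electron. J. Statist.*, 6, 1490–1516, 2012.

[7] T. Cai and Z. Guo, Accuracy assessment for high-dimensional linear regression, *Ann. Statist.*, 46, 1807–1836, 2018.

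[8] T. Cai and M. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.*, 39, 1012–1041, 2011.

[9] V. Chernozhukov, D. Chetverikov and K. Kato, Anti-concentration and honest, adaptive confidence bands, *Ann. Statist.*, 42, 1787–1818, 2014.

[10] V. Chernozhukov, D. Chetverikov and K. Kato, Detailed proof of Nazarov's inequality, arXiv:1711.10696, 2017.

[11] J. Cook and L. Stefanski, Simulation-extrapolation estimation in parametric measurement error models, *J. Amer. Statist. Assoc.*, 89, 1314–1328, 1994.

[12] E. Giné and R. Nickl, Confidence bands in density estimation, *Ann. Statist.*, 38, 1122–1170, 2010.

[13] A. Ingham, A note on Fourier transforms, *J. London Math. Soc.*, 9, 29–32, 1934.

[14] A. Juditsky and O. Lepski, *Confidence intervals for adaptive regression estimation*, INRIA Research Report 3580, 1998.

[15] M. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.

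[16] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, 113, 221–253, 1999.

[17] M. Low, On nonparametric confidence intervals, *Ann. Statist.*, 25, 2547–2554, 1997.

[18] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity*, 4, 301–313, 1994.
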